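# Quasi-Equilibrium Problems with a Vanishing Gradient Constraint: the Exact Smoothness Needed for Existence

Claude

*Autonomous unpublished manuscript*

We study scalar quasi-equilibrium problems on a bounded open subset of $\mathbb R^N$, $N\ge2$, with zero boundary values and the constraint $|\nabla u|\le G(x,u)$, where $G\ge0$ is bounded and may vanish. Let $\omega$ be a concave modulus of continuity. Under standard pseudomonotonicity, convexity and semicontinuity assumptions on the governing trifunction, all such problems with $G\in C^{N-2,\omega}$ are solvable if and only if $\int_0^1(t^{N-1}\omega(t))^{-1/N}dt=\infty$. If the integral converges, even the elastic-plastic torsion problem can have no solution. The same condition is necessary and sufficient for the Morse–Sard theorem to hold for all real functions in $C^{N-1,\omega}(\mathbb R^N)$. We apply the existence theorem to hemivariational inequalities with a monotone principal part.

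*Keywords:* Quasi-equilibrium problem, gradient constraint, Mosco convergence, Morse–Sard theorem.

*2020 Mathematics Subject Classification:* 47J20, 49J40, 58K05.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a nonempty bounded open set. For a continuous function $g\ge0$ on $\overline\Omega$, put
$$K(g)=\{v\in H_0^1(\Omega):|\nabla v|\le g\text{ a.e.}\}.$$
Given a bounded continuous $G:\mathbb R^N\times\mathbb R\to[0,\infty[$ and $\lambda\in\mathbb R$, the model quasi-variational inequality with a gradient constraint is to find $\bar u\in K(G(\cdot,\bar u))$ such that
$$\int_\Omega\nabla\bar u\cdot\nabla(v-\bar u)\ge\lambda\int_\Omega(v-\bar u)\quad\text{for every }v\in K(G(\cdot,\bar u)).\tag{1}$$

Problems of this kind describe elastic-plastic torsion and critical states of superconductors (see [16], [17]). The basic existence theorem, due to Kunze and Rodrigues [12], assumes that the constraint has a positive lower bound. This makes the constraint sets continuous in the sense of Mosco, as the general theory requires (see [11]). It also excludes a yield limit or a critical current that drops to zero.

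The closest earlier work is that of Azevedo and Santos [1]. They study Mosco convergence of such sets, give examples of non-convergence and deduce an existence result. We claim no novelty for the fact that Mosco convergence can fail. Our question is exactly how smooth a vanishing bound must be to guarantee a solution.

We use the framework of Inoan and Kolumbán [10], which involves a trifunction and two constraint mappings. Fix $M>0$ and give $C=K(M)$ the topology of uniform convergence. Let $F:C\times C\times C\to\mathbb R$, and let $g:C\to C(\overline\Omega)$ be continuous with $0\le g(u)\le M$. Define
$$S_1(u)=K(g(u)),\qquad S_2(u)=K_0(g(u)),\qquad\text{where}\quad K_0(g)=\bigcup_{\varepsilon>0}K((g-\varepsilon)^+).$$
The problem we want to solve is

**(P)** find $\bar u\in S_1(\bar u)$ such that $F(\bar u,v,\bar u)\ge0$ for every $v\in S_1(\bar u)$.

The dual problem of [10] is

**(DP)** find $\bar u\in S_1(\bar u)$ such that $F(\bar u,v,v)\ge0$ for every $v\in S_2(\bar u)$.

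**Example 1.1.** For $g(u)=G(\cdot,u)$, $M\ge\sup G$ and
$$F(u,v,w)=\int_\Omega\nabla w\cdot\nabla(v-u)-\lambda\int_\Omega(v-u),$$
problem (P) is (1).

The mapping $S_2$ has open lower sections, so the argument of [10] solves (DP) whether or not $g(u)$ vanishes. The difficulty is to pass from $S_2$ to $S_1$. We prove that (1) is solvable for all $\lambda$ and all nonnegative $G\in C^{N-2,\omega}$, with $\omega$ a concave modulus, if and only if
$$\int_0^1\frac{dt}{\big(t^{N-1}\omega(t)\big)^{1/N}}=\infty.\tag{2}$$
The sufficiency holds for every trifunction satisfying (H1)–(H4) below.

**Example 1.2.** If $\omega(t)=t\log^a(1/t)$ near $0$, with $a\ge0$, then (2) holds exactly when $a\le N$. It fails for $\omega(t)=t^\alpha$, $0<\alpha<1$. Thus (1) is solvable for every bounded Lipschitz $G\ge0$ when $N=2$, but not when $N\ge3$.

The proof rests on a theorem of Morse–Sard type. The critical values of a real function on $\mathbb R^N$ form a null set if the function is of class $C^N$ (Morse [14]), of class $C^{N-1,1}$ (Bates [2]), or has derivatives of order $N-1$ in the Zygmund class (Norton [15]). See [4] for a Sobolev version. Whitney [20] constructed a $C^{N-1}$ function that is not constant on a connected critical set; see also [3]. Functions whose gradient is only dominated by a given function of $x$ occur in weak KAM theory. Results of Sard type for them are proved in [8] and [18], and counterexamples are given in [13].

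We show that (2) is the exact condition on the modulus, and we allow the dominating function to depend on the unknown. Zygmund functions have modulus $t\log(1/t)$, so the real-valued cases of the theorems of Bates and Norton are included. We know of no earlier determination of the exact modulus.

Section 2 collects the tools. Section 3 proves the Sard-type statements and the existence and nonexistence theorems. Section 4 treats hemivariational inequalities.

## 2. Definitions and auxiliary results

We write $|A|$ for Lebesgue outer measure, and $a\lesssim b$ if $a\le cb$ with a constant $c$ independent of the points and scales considered. Elements of $K(g)$ are extended by zero and identified with Lipschitz functions on $\mathbb R^N$. The set $C$ is convex, and it is compact by the Arzelà–Ascoli theorem and weak compactness in $H^1_0(\Omega)$.

**Definition 2.1.** A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty[\,\to[0,\infty[$ with $\omega(0)=0$. The class $C^{k,\omega}(\mathbb R^d)$ consists of the $C^k$ functions $f$ whose derivatives of orders $0,\dots,k$ are bounded and satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\lesssim\omega(|x-y|)$ for $|\alpha|=k$.

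We fix a modulus $\omega$ and put
$$\gamma(t)=t^{N-2}\omega(t),\qquad\Phi(t)=t^{N-1}\omega(t).$$
By concavity,
$$\gamma(\theta t)\ge\theta^{N-1}\gamma(t),\qquad\Phi(\theta t)\ge\theta^N\Phi(t)\qquad(0\le\theta\le1).\tag{3}$$

**Definition 2.2.** Sets $K_n\subset H^1_0(\Omega)$ *converge to $K$ in the sense of Mosco* if every element of $K$ is a strong limit of a sequence $v_n\in K_n$, and every weak subsequential limit of a sequence $v_n\in K_n$ belongs to $K$.

**Lemma 2.3.** ([7]) *Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Gamma(v)\subset C$, $v\in C$, be closed sets with $\operatorname{co}\{v_1,\dots,v_n\}\subset\bigcup_i\Gamma(v_i)$ for all $v_1,\dots,v_n\in C$. Then $\bigcap_{v\in C}\Gamma(v)\ne\emptyset$.*

The next lemma records a special case of the Whitney–Glaeser extension theorem, together with Whitney's partition of unity.

**Lemma 2.4.** ([9], [19, Ch. VI]) *Let $Z\subset\mathbb R^N$ be nonempty and closed, and let $d(x)=\min\{1,\operatorname{dist}(x,Z)\}$.*

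*(i) A bounded function $h:Z\to\mathbb R$ with $|h(x)-h(y)|\lesssim\Phi(|x-y|)$ has an extension in $C^{N-1,\omega}(\mathbb R^N)$ whose derivatives of orders $1,\dots,N-1$ vanish on $Z$.*

*(ii) There are a locally finite smooth partition of unity $(\psi_j)$ on $\mathbb R^N\setminus Z$, with bounded overlap, and numbers $d_j\in\,]0,1]$, such that $d_j\lesssim d\lesssim d_j$ on $\operatorname{supp}\psi_j$ and $|\partial^\alpha\psi_j|\lesssim d_j^{-|\alpha|}$ for each $\alpha$.*

Estimating critical values through semialgebraic sets is Yomdin's idea [21]. We need a version in which one coordinate is monotone along the connecting paths.

**Lemma 2.5.** *For each $k$ there is $n_0=n_0(N,k)$ with the following property. Let $P(x,s)$ be a polynomial of degree at most $k$, and let $Q\subset\mathbb R^N\times\mathbb R$ be a closed coordinate cube of side $r$. Then $X=Q\cap\{P\le0\}$ is a union of at most $n_0$ pieces, such that any two points of a piece are joined by a path $(x(t),s(t))$ in $X$ of length at most $n_0r$ with $s(t)$ monotone.*

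**Proof.** By scaling, assume that $Q$ is the unit cube. Let $b$ be the vector of coefficients of $P$. Decompose the semialgebraic set $\{(b,s,x):(x,s)\in Q,\ P_b(x,s)\le0\}$ into cells, with the variables in this order [6, Ch. 3]. For fixed $b$, the nonempty fibres of these cells are our pieces.

In a piece, each of the coordinates $s,x_1,\dots,x_N$ either equals a continuous semialgebraic function of the preceding variables or ranges strictly between two such functions. A point is therefore determined by its relative positions, in $]0,1[$, in the coordinates of the second kind. Join two points by interpolating their relative positions linearly. The resulting path is continuous and stays in the piece, and $s(t)$ is affine.

These paths form finitely many semialgebraic families, parametrized by $b$ and the endpoints. Hence the set of times at which a given coordinate takes a given value has at most $n_1(N,k)$ components [6, Ch. 3]. Each coordinate thus takes all but countably many values at most $n_1$ times. By Banach's indicatrix formula, its variation is at most $n_1$. $\square$

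The last lemma connects the two constraint mappings with critical values.

**Lemma 2.6.** *Let $g\ge0$ be continuous on $\overline\Omega$, let $Z=\{x\in\overline\Omega:g(x)=0\}$ and let $v\in K(g)$. If $|v(Z)|=0$, then $v$ is a limit in $H_0^1(\Omega)$ of elements of $K_0(g)$.*

**Proof.** Let $U_k$ be the open $1/k$-neighbourhood of the compact set $v(Z)$. Put
$$\Lambda_k(t)=\int_0^t\mathbf 1_{\mathbb R\setminus U_k},\qquad v_k=(1-1/k)\Lambda_k(v).$$
Then $v_k\in H^1_0(\Omega)$ and $\nabla v_k=(1-1/k)\mathbf 1_{\{v\notin U_k\}}\nabla v$ a.e. On the compact set $\{x\in\overline\Omega:v(x)\notin U_k\}$ we have $g\ge m_k$ for some $m_k>0$. Hence $|\nabla v_k|\le(g-m_k/k)^+$, so $v_k\in K_0(g)$.

By the coarea formula, $\nabla v=0$ a.e. on the preimage of the null set $v(Z)=\bigcap_kU_k$. Therefore $\nabla v_k\to\nabla v$ a.e. and boundedly. $\square$

## 3. Main result

We impose the following assumptions on $F$.

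- **(H1)** For all $u,v\in C$, $F(u,v,u)\ge0$ implies $F(u,v,v)\ge0$.
- **(H2)** For all $u,w\in C$, $F(u,\cdot,w)$ is convex and $F(u,u,w)=0$.
- **(H3)** For every $v\in C$, the function $u\mapsto F(u,v,v)$ is upper semicontinuous for uniform convergence.
- **(H4)** For every $u\in C$, the function $(v,w)\mapsto F(u,v,w)$ is upper semicontinuous for the norm of $H^1_0(\Omega)$.

Assumption (H1) is called A-pseudomonotonicity in [10]. The first proposition is the key step.

**Proposition 3.1.** *Assume (2). Let $Z\subset\mathbb R^N$ be nonempty and compact, and put $\delta=\operatorname{dist}(\cdot,Z)$. If $v:\mathbb R^N\to\mathbb R$ is Lipschitz and $|\nabla v|\le\gamma(\delta)$ a.e., then $|v(Z)|=0$.*

**Proof.** We construct a decreasing sequence of nonnegative numbers $E_n$ and bound its decrements from below by the Sobolev inequality. All implied constants depend only on $N$.

*Step 1: scales.* For large $n$, define $t_n$ by $\gamma(t_n)=4^{-n}$. Let $\ell_n$ be the integer power of $2$ with
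$$4^{-n}t_n\le\ell_n<2\cdot4^{-n}t_n.$$
Then $\ell_{n+1}<\ell_n/2$, and so $\ell_{n+1}\le\ell_n/4$. Moreover,
$$\int_{t_{n+1}}^{t_n}\Phi(t)^{-1/N}dt\le4^{(n+1)/N}\int_0^{t_n}t^{-1/N}dt\lesssim t_n\ell_n^{-1/N}.$$
Thus (2) gives
$$\sum_nt_n\ell_n^{-1/N}=\infty.\tag{4}$$

*Step 2: the decreasing sequence.* Put $q_n=4^n\gamma(\delta)$ and define measures on $\mathbb R$ by
$$\mu_n(A)=\int_{v^{-1}(A)}(1-q_n/2)^+dx.$$
For large $n$ they are finite and compactly supported, and $\mu_{n+1}\le\mu_n$. Let $\mathcal D_n$ be the family of half-open dyadic intervals of length $\ell_n$, and set
$$e_n(A)=|A|^{1-1/N}\mu_n(A)^{1/N},\qquad E_n=\sum_{I\in\mathcal D_n}e_n(I)<\infty.$$
If $A$ is a finite union of intervals of $\mathcal D_{n+1}$, Hölder's inequality gives
$$\sum_{J\in\mathcal D_{n+1},\,J\subset A}e_{n+1}(J)\le e_{n+1}(A).\tag{5}$$
Consequently, for every $I\in\mathcal D_n$,
$$\Delta(I):=e_n(I)-\sum_{J\in\mathcal D_{n+1},\,J\subset I}e_{n+1}(J)\ge0.$$

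Let $I'$ be the middle half of $I$. It is a union of intervals of $\mathcal D_{n+1}$. Call $I$ *good* if $I'$ meets $v(Z)$.

*Step 3: every good $I\in\mathcal D_n$ satisfies*
$$\Delta(I)\gtrsim t_n\ell_n^{1-1/N}.\tag{6}$$
Write $t=t_n$, $\ell=\ell_n$, $m=\mu_n(I)$, $m'=\mu_{n+1}(I)$ and $b=\mu_{n+1}(I')$. Choose $z\in Z$ with $v(z)\in I'$. On the open ball $B(z,t/4)$ we have $q_n\le1$ and $|v-v(z)|<4^{-n}t/4\le\ell/4$. Hence $m\gtrsim t^N$.

Suppose first that $b\le m/4$. Applying (5) to $I'$ and to $I\setminus I'$, we get
$$\sum_{J\subset I}e_{n+1}(J)\le(\ell/2)^{1-1/N}\big(b^{1/N}+(m-b)^{1/N}\big)\le\frac{(1/2)^{1/N}+(3/2)^{1/N}}2\,e_n(I).$$
The last fraction is less than $1$, because $N\ge2$. Therefore $\Delta(I)\gtrsim\ell^{1-1/N}m^{1/N}$, which implies (6).

Suppose now that $b>m/4$. Let $\theta=2^{-1/(N-1)}$. By (3), $q_n\ge1/2$ wherever $\delta\ge\theta t$. There the weight $(1-2q_n)^+$ defining $\mu_{n+1}$ vanishes.

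Let $\chi$ equal $1$ on $[0,\theta t]$ and $0$ on $[t,\infty[$. Let $\psi$ equal $1$ on $I'$ and $0$ outside $I$. Interpolate both functions linearly, and put $f=\chi(\delta)\psi(v)$. This function is Lipschitz and satisfies $b\le\int f^{N/(N-1)}$. It vanishes outside the bounded set $W=\{\delta\le t,\ v\in I\}$. Almost everywhere on $W$,
$$|\nabla f|\lesssim\frac1t\mathbf 1_{\{\delta\ge\theta t\}}+\frac{\gamma(\delta)}\ell\lesssim\frac{q_n}t.$$
On $W$ we also have $0\le q_n\le1$, and hence $(1-q_n/2)^+-(1-2q_n)^+\ge q_n/2$. The Sobolev inequality now yields
$$(m/4)^{1-1/N}\le\|f\|_{N/(N-1)}\lesssim\int|\nabla f|\lesssim\frac{m-m'}t.$$
By (5) and concavity,
$$\Delta(I)\ge\ell^{1-1/N}\big(m^{1/N}-(m')^{1/N}\big)\ge\ell^{1-1/N}\frac{m-m'}{Nm^{1-1/N}}\gtrsim t\ell^{1-1/N}.$$
This proves (6).

*Step 4: conclusion.* Suppose that $|v(Z)|>0$. An interval $I$ with $|I\cap v(Z)|>|I|/2$ is good. By the Lebesgue density theorem, the good intervals of $\mathcal D_n$ have total length at least $|v(Z)|/2$ for all large $n$. Summing (6) over them gives
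$$E_n-E_{n+1}\gtrsim|v(Z)|\,t_n\ell_n^{-1/N}.$$
Since $E_n\ge0$, this contradicts (4). $\square$

**Proposition 3.2.** *Assume (2). Let $G:\mathbb R^{N+1}\to\mathbb R^k$ have components in $C^{N-2,\omega}(\mathbb R^{N+1})$. Let $u,v:\mathbb R^N\to\mathbb R$ be Lipschitz functions with*
$$|\nabla u|\le|G(\cdot,u)|,\qquad|\nabla v|\le|G(\cdot,u)|\quad\text{a.e.}$$
*Then $v$ maps $\{x:G(x,u(x))=0\}$ onto a null set.*

**Proof.** Put $g=|G(\cdot,u)|$. It suffices to treat the intersection $Z$ of $\{g=0\}$ with a closed ball, and we may assume $Z\neq\emptyset$. If $N=2$, then $g\lesssim\omega(\operatorname{dist}(\cdot,Z))$, and Proposition 3.1 applies to a multiple of $v$.

Let $N\ge3$, so that $G$ is Lipschitz. Consider the compact set
$$Z_0=\{x\in Z:(\partial_x^\alpha G)(x,u(x))=0\text{ for all }|\alpha|\le N-2\}.$$

*Step 1: $|v(Z_0)|=0$.* Let $z\in Z_0$, and let $m$ be the maximum of $g$ on $\overline B(z,r)$. On this ball, Taylor's formula gives $|G(x,u(z))|\lesssim\gamma(r)$, while $|u(x)-u(z)|\le mr$. Thus $m\lesssim\gamma(r)+mr$, and so $m\lesssim\gamma(r)$ for small $r$, uniformly in $z$. Since $g$ is bounded, $g\lesssim\gamma(\operatorname{dist}(\cdot,Z_0))$ everywhere, unless $Z_0$ is empty. Proposition 3.1 proves the claim.

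*Step 2: for $z\in Z$ and small $r$,*
$$|v(Z\cap B(z,r))|\lesssim r^{N-1}\omega(r).\tag{7}$$
The graph of $u$ over $B(z,r)$ lies in a cube $Q$ of side comparable to $r$, centred at $(z,u(z))$. Let $P$ be the Taylor polynomial of $G$ of degree $N-2$ at that point. There is $\varepsilon\lesssim\gamma(r)$ with $|G-P|\le\varepsilon$ on $Q$. The set $X=Q\cap\{|P|^2\le\varepsilon^2\}$ contains the graph of $u$ over $Z\cap B(z,r)$, and $|G|\le2\varepsilon$ on $X$.

Decompose $X$ by Lemma 2.5. Let $x_0,x_1\in Z\cap B(z,r)$ have their graph points in the same piece, and let $(x(t),s(t))$ be the path joining these points. Put $m=\max_tg(x(t))$. Since $g$ is continuous, the oscillations of $u$ and $v$ along $x(\cdot)$ are $\lesssim mr$.

By monotonicity, $s(t)$ lies between $u(x_0)$ and $u(x_1)$. Hence $|u(x(t))-s(t)|\lesssim mr$, and therefore $m\lesssim\varepsilon+mr$. For small $r$ it follows that $m\lesssim\gamma(r)$ and $|v(x_0)-v(x_1)|\lesssim r\gamma(r)$. The number of pieces is bounded, so (7) holds.

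*Step 3: $|v(Z\setminus Z_0)|=0$.* Since $\omega(r)\to0$, estimate (7) shows that $v$ maps every subset of $Z$ of finite $(N-1)$-dimensional Hausdorff measure onto a null set. The set $Z\setminus Z_0$ is covered by the finitely many sets
$$Y=\{x\in Z:D(x,u(x))=0,\ (\partial_{x_i}D)(x,u(x))\ne0\},$$
where $1\le i\le N$ and $D$ is a component of some $\partial_x^\alpha G$ with $|\alpha|\le N-3$. Each such $D$ is of class $C^1$.

Near a point of $Y$, the bound $|\nabla u|\le g$ is as small as we wish. There the $i$-th partial derivative of the Lipschitz function $x\mapsto D(x,u(x))$ has constant sign and is bounded away from zero a.e. So $Y$ lies locally in a Lipschitz hypersurface, and it is a countable union of sets of finite $(N-1)$-dimensional measure. $\square$

For the converse we follow the scheme of Whitney [20], with Peano's ordering of the cubes and gaps adapted to $\omega$.

**Proposition 3.3.** *Suppose that (2) fails, and let $B$ be an open ball. There are a closed, connected, unbounded set $Z\subset\mathbb R^N$ and a function $h\in C^{N-1,\omega}(\mathbb R^N)$, vanishing outside $B$, such that*
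$$h(Z)=[0,1],\qquad|\nabla h|\lesssim\gamma(\min\{1,\operatorname{dist}(\cdot,Z)\}).$$

**Proof.** *Step 1: a Cantor set.* Define $w_n$ by $\Phi(w_n)=3^{-nN}$, $n\ge1$. By (3), $w_{n+1}\le w_n/3$. Hence $\int_{w_{n+1}}^{w_n}\Phi^{-1/N}\ge\frac23\,3^nw_n$, and so $\sum3^nw_n<\infty$. The numbers
$$a_n=w_n+2\sum_{k>n}3^{k-n-1}w_k$$
are therefore finite, and they satisfy $a_n=w_n+2\sum_{k>n}a_k$.

For $\tau\in\Sigma=\{0,1,2\}^{\mathbb N}$, put $\kappa(\tau)=\sum\tau_na_n$. This map is continuous and increasing for the lexicographic order. If $\tau$ and $\tau'$ first differ at place $n$, then $|\kappa(\tau)-\kappa(\tau')|\ge w_n$.

Call two sequences *twins* if, after a common initial block, they read $j,2,2,\dots$ and $j+1,0,0,\dots$. The images of twins under $\kappa$ are the endpoints of a gap of the Cantor set $\kappa(\Sigma)$.

*Step 2: Peano's map.* For $\tau\in\Sigma$, let $\tau_k^*=\tau_k$ if
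$$\sum_{j<k,\ j\not\equiv k\ (\mathrm{mod}\ N)}\tau_j$$
is even, and let $\tau_k^*=2-\tau_k$ otherwise. Define continuous maps $p:\Sigma\to\mathbb R^N$ and $y:\Sigma\to[0,1]$ by
$$p_i(\tau)=\kappa(\tau_i^*,\tau_{i+N}^*,\tau^*_{i+2N},\dots),\qquad y(\tau)=\sum_k\tau_k3^{-k}.$$
Suppose that $\tau$ and $\tau'$ first differ at place $k=i+(n-1)N$, with $1\le i\le N$. Then so do their starred sequences, and hence $|p(\tau)-p(\tau')|\ge w_n$. Consequently,
$$|y(\tau)-y(\tau')|\le3^{-(n-1)N}\le3^N\Phi(|p(\tau)-p(\tau')|).\tag{8}$$

Suppose in addition that $\tau,\tau'$ are twins. At a later place not congruent to $k$, the two parities differ and the digits are $2$ and $0$, so the starred digits agree. At the places $k,k+N,\dots$, all the parities are equal. Thus $p(\tau)$ and $p(\tau')$ differ only in coordinate $i$, where they are the endpoints of a gap of length $w_n$.

*Step 3: a connected set.* For $\eta\in[0,1]$, let $Z^\eta$ be the convex hull of $p(y^{-1}(\eta))$. It is a point, or a coordinate segment across a gap. Let $Z_1=\bigcup_\eta Z^\eta$. This set is compact, because $p(\Sigma)$ is compact and only finitely many segments exceed any given positive length.

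Each coordinate projection of $Z^\eta$ is a point of $\kappa(\Sigma)$ or the closure of a gap. The distance between $Z^\eta$ and $Z^{\eta'}$ is therefore attained at endpoints. By (8),
$$|\eta-\eta'|\le3^N\Phi\big(\operatorname{dist}(Z^\eta,Z^{\eta'})\big).$$
So the function $h$ equal to $\eta$ on $Z^\eta$ is well defined, and
$$|h(x)-h(x')|\lesssim\Phi(|x-x'|)\tag{9}$$
on $Z_1$. It maps the compact set $Z_1$ continuously onto $[0,1]$ with connected fibres. Hence $Z_1$ is connected. Also $0\in Z_1\subset[0,\infty[^N$ and $h(0)=0$.

*Step 4: extension.* We may assume that $B$ is centred at $0$. After a dilation, which preserves (9) by (3), we have $Z_1\subset B$. Let $L=\{(-t,0,\dots,0):t\ge0\}$ and $Z=Z_1\cup L$. Put $h=0$ on $L$ and outside $B$.

Estimate (9) persists. Indeed, $|x-x'|\ge|x|$ for $x\in Z_1$ and $x'\in L$, and $Z_1$ is at positive distance from $\mathbb R^N\setminus B$. Extend $h$ by Lemma 2.4(i). Taylor's formula and the boundedness of $\nabla h$ give the gradient bound. $\square$

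We can now prove existence. The first part of the proof is the KKM argument of [10, Theorem 3.3].

**Theorem 3.4.** *Let $F$ satisfy (H1)–(H4), and let $g:C\to C(\overline\Omega)$ be continuous with $0\le g(u)\le M$. Then (DP) has a solution.*

*Suppose also that (2) holds and that, for every $u\in C$ with $u\in S_1(u)$, there is $G\in C^{N-2,\omega}(\mathbb R^{N+1})$, possibly depending on $u$, such that $g(u)=G(\cdot,u)^+$ on $\overline\Omega$. Then every solution of (DP) solves (P).*

**Proof.** The sets $S_2(u)$ are convex, and $0\in S_2(u)\subset S_1(u)$. If $|\nabla v|\le(g(u)-\varepsilon)^+$ and $\|g(u')-g(u)\|_\infty<\varepsilon/2$, then $v\in S_2(u')$. Thus $S_2^{-1}(v)$ is open. The set $\operatorname{Fix}S_1$ of fixed points of $S_1$ is closed, since uniform convergence in $C$ implies weak* convergence of the gradients. By (H3), the sets
$$\Gamma(v)=\big(C\setminus S_2^{-1}(v)\big)\cup\{u\in\operatorname{Fix}S_1:F(u,v,v)\ge0\}$$
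are closed.

Suppose that a convex combination $u$ of $v_1,\dots,v_n$ belongs to no $\Gamma(v_i)$. Then all $v_i$ lie in $S_2(u)$, so $u\in S_2(u)\subset S_1(u)$. Hence $F(u,v_i,v_i)<0$, and (H1) gives $F(u,v_i,u)<0$ for all $i$. By convexity $F(u,u,u)<0$, contrary to (H2).

Lemma 2.3 therefore gives $\bar u\in\bigcap_v\Gamma(v)$. Since $0\in S_2(\bar u)$, we have $\bar u\in\operatorname{Fix}S_1$, and $\bar u$ solves (DP).

Now let $\bar u$ be any solution of (DP) under the additional assumptions, and let $v\in S_1(\bar u)$. On the open set $\{G(\cdot,\bar u)<0\}$, the function $v$ is locally constant, so it takes only countably many values there. By Proposition 3.2, it maps $\{G(\cdot,\bar u)=0\}$ onto a null set. Lemma 2.6 shows that $v$ is a strong limit of elements of $S_2(\bar u)$. By (H4),
$$F(\bar u,v,v)\ge0\quad\text{for every }v\in S_1(\bar u).$$
Apply this to $v_t=\bar u+t(v-\bar u)$, $0<t\le1$. By (H2),
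$$0\le F(\bar u,v_t,v_t)\le tF(\bar u,v,v_t).$$
Dividing by $t$, letting $t\to0$ and using (H4), we obtain $F(\bar u,v,\bar u)\ge0$. $\square$

**Theorem 3.5.** *Suppose that (2) fails. There are $c_0>0$ and a nonnegative $G\in C^{N-2,\omega}(\mathbb R^{N+1})$, nonincreasing in its last variable, with the following property: for every $u\in K(G(\cdot,u))$ there is $v\in K(G(\cdot,u))$ such that*
$$\int_\Omega(v-u)\ge c_0.$$
*Consequently, let $g(u)=G(\cdot,u)$ and $M\ge\sup G$, and let $F_0$ be any trifunction bounded above on $C\times C\times C$. Then (P) has no solution for $F(u,v,w)=F_0(u,v,w)-\lambda\int_\Omega(v-u)$ whenever $\lambda>\max\{0,\sup F_0\}/c_0$.*

**Proof.** Take $Z$ and $h$ from Proposition 3.3, for a ball with $\overline B\subset\Omega$. Take $d,\psi_j,d_j$ from Lemma 2.4(ii). Let $\chi:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $]-\infty,R]$ and to $0$ on $[2R,\infty[$, where $R>0$ will be fixed below. Define
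$$G(x,s)=\sum_j\gamma(d_j)\,\psi_j(x)\,\chi(s/d_j)\quad(x\notin Z),\qquad G=0\ \text{ on }Z\times\mathbb R.$$
Put $g_0=G(\cdot,0)$. Then $0\le G\le\gamma(1)$ and $g_0\gtrsim\gamma(d)$, independently of $R$.

*Step 1: $G\in C^{N-2,\omega}$.* Off $Z\times\mathbb R$ we have
$$|\partial^\alpha G|\lesssim d^{N-2-|\alpha|}\omega(d)\qquad(|\alpha|\le N-1).$$
By induction on the order, $G$ is of class $C^{N-2}$, and its derivatives up to that order are bounded and vanish on $Z\times\mathbb R$.

Let $D$ be a derivative of order $N-2$, and consider $(x,s)$ and a second point at distance $r>0$ from it. If $r\le d(x)/2$, the two values of $D$ differ by $\lesssim r\,\omega(d(x))/d(x)\le\omega(r)$. Otherwise both are $\lesssim\omega(3r)\le3\omega(r)$ in absolute value.

*Step 2: if $u\in K(G(\cdot,u))$, then $u\le0$ on $Z$.* Let $z\in Z$ and $u(z)=c>0$. The function $G$ vanishes near $(z,c)$, so $\nabla u=0$ a.e. near $z$. Thus $\{z\in Z:u(z)=c\}$ is open and closed in $Z$. Since $Z$ is connected, $u=c$ on $Z$. This is impossible, because $Z$ is unbounded and $u$ has compact support.

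*Step 3: conclusion.* Such a $u$ is $\gamma(1)$-Lipschitz, so Step 2 gives
$$u\le\gamma(1)\min\{\operatorname{diam}\Omega,\operatorname{dist}(\cdot,Z)\}.$$
We can therefore fix $R$, independently of $u$, so that $u\le Rd_j$ on $\operatorname{supp}\psi_j$ for every $j$. With this choice, $G(\cdot,u)=g_0$.

Choose $\varepsilon>0$ with $\varepsilon|\nabla h|\le g_0$. Then $\varepsilon h\in K(g_0)$, and so $v=\max\{u,\varepsilon h\}\in K(g_0)=K(G(\cdot,u))$. At a point $z_1\in Z$ with $h(z_1)=1$, we have $(v-u)(z_1)\ge\varepsilon$. The function $v-u$ is nonnegative and $2\gamma(1)$-Lipschitz, so its integral has a positive lower bound $c_0$ independent of $u$. For this $v$, $F(u,v,u)\le\sup F_0-\lambda c_0<0$. $\square$

Together, these results give the characterization.

**Theorem 3.6.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a nonempty bounded open set, and let $\omega$ be a modulus. The following are equivalent.*

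*(a) Condition (2) holds.*

*(b) Problem (P), with $g(u)=G(\cdot,u)$ and $M\ge\sup G$, has a solution for every nonnegative $G\in C^{N-2,\omega}(\mathbb R^{N+1})$ and every $F$ satisfying (H1)–(H4).*

*(c) Problem (1) has a solution for every nonnegative $G\in C^{N-2,\omega}(\mathbb R^{N+1})$ and every $\lambda\in\mathbb R$.*

*(d) Whenever continuous functions $g_n\ge0$ converge uniformly on $\overline\Omega$ to a nonnegative $g\in C^{N-2,\omega}(\mathbb R^N)$, the sets $K(g_n)$ converge to $K(g)$ in the sense of Mosco.*

*(e) The critical values of every real function in $C^{N-1,\omega}(\mathbb R^N)$ form a null set.*

**Proof.** Theorem 3.4 gives (a)$\Rightarrow$(b). The trifunction of Example 1.1 satisfies (H1)–(H4), so (b)$\Rightarrow$(c). Proposition 3.2, with $u=0$ and $G(x,s)=\nabla v(x)$, gives (a)$\Rightarrow$(e).

For (a)$\Rightarrow$(d), Proposition 3.2 with $u=0$ and Lemma 2.6 show that $K_0(g)$ is dense in $K(g)$. Each element of $K_0(g)$ belongs to $K(g_n)$ for all large $n$, so a diagonal argument gives the strong approximations. A weak subsequential limit of elements of $K(g_n)$ belongs to $K(g+\varepsilon)$ for every $\varepsilon>0$, and hence to $K(g)$.

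Suppose that (a) fails. Theorem 3.5 disproves (c), and hence (b). The function $h$ of Proposition 3.3 disproves (e).

Finally, take $g_0$, $Z$, $z_1$ and $\varepsilon h$ from the proof of Theorem 3.5, and let $g_n=(g_0-1/n)^+$. Every element of $K(g_n)$ is locally constant near $Z$, so it vanishes on $Z$. These functions are uniformly Lipschitz, so their limits in $H^1_0(\Omega)$ also vanish on $Z$. Since $\varepsilon h\in K(g_0)$ does not vanish at $z_1$, (d) fails. $\square$

**Remark 3.7.** (i) For the data of Example 1.1, with $G$ from Theorem 3.5 and $\lambda$ large, (DP) is solvable and (P) is not. The distinction between the two constraint mappings of [10] is therefore essential, even for the Laplacian.

(ii) Take $\omega(t)=t\log^{N+1}(1/t)$ near $0$. Theorem 3.5 then gives a single $G$, belonging to $C^{N-2,\alpha}$ for every $\alpha<1$, for which (1) has no solution for large $\lambda$.

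(iii) Theorem 3.6 concerns whole smoothness classes. A particular rougher $G$ may still give a solvable problem, as every positive continuous one does.

## 4. Hemivariational inequalities with a vanishing gradient constraint

Let $a:\Omega\times\mathbb R\times\mathbb R^N\to\mathbb R^N$ be a Carathéodory function. Let $J:C(\overline\Omega)\to\mathbb R$ be locally Lipschitz, with Clarke directional derivative $J^0$. Consider the problem

**(HVI)** find $\bar u\in K(g(\bar u))$ such that
$$\int_\Omega a(x,\bar u,\nabla\bar u)\cdot\nabla(v-\bar u)+J^0(\bar u;v-\bar u)\ge0\quad\text{for every }v\in K(g(\bar u)).$$

A load given by a finite measure can be included in $J$. We assume the following.

- **(C1)** $a(x,s,\cdot)$ is monotone for a.e. $x$ and every $s$.
- **(C2)** For every $r>0$, the function $\sup_{|s|,|\xi|\le r}|a(\cdot,s,\xi)|$ is integrable.
- **(C3)** $g:C\to C(\overline\Omega)$ is continuous and $0\le g(u)\le M$.
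- **(C4)** There is a modulus $\omega$ satisfying (2) such that, for each $u\in C$, $g(u)=G_u(\cdot,u)^+$ with some $G_u\in C^{N-2,\omega}(\mathbb R^{N+1})$.

**Theorem 4.1.** *Under (C1)–(C4), problem (HVI) has a solution.*

**Proof.** Put
$$F(u,v,w)=\int_\Omega a(x,u,\nabla w)\cdot\nabla(v-u)+J^0(u;v-u).$$
By (C1), $F(u,v,v)\ge F(u,v,u)$, so (H1) holds. The function $J^0$ is sublinear in the direction and jointly upper semicontinuous [5, Proposition 2.1.1]. In particular, (H2) holds.

If $u_n\to u$ uniformly in $C$, then $a(x,u_n,\nabla v)\to a(x,u,\nabla v)$ in $L^1$ by (C2), and $\nabla u_n\to\nabla u$ weakly* in $L^\infty$. This gives (H3). On $C$, convergence in $H^1_0(\Omega)$ implies uniform convergence, so dominated convergence gives (H4). By (C3) and (C4), Theorem 3.4 applies. $\square$

The last example is a coupled problem that uses a modulus beyond the Lipschitz one.

**Example 4.2.** Let $N=3$, and let $r:\Omega\times\mathbb R\to\mathbb R$ be a bounded Carathéodory function. Regard $r(y,u(y))$ as a heat source, which produces the temperature
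$$\theta_u(x)=\int_\Omega\frac{r(y,u(y))}{4\pi|x-y|}\,dy.$$
Let $j\in C^2(\mathbb R^2)$ be bounded together with its first and second derivatives, and put $g(u)=j(\theta_u,u)^+$. This bound may vanish, for instance above a critical temperature.

The map $u\mapsto\theta_u$ is continuous for the uniform norms, so (C3) holds with $M>\sup|j|$. The Newtonian potential of a bounded function need not be of class $C^{1,1}$, but its gradient has modulus $\omega(t)=t\log(1/t)$ near $0$. Hence $G_u(x,s)=j(\theta_u(x),s)$ belongs to $C^{1,\omega}(\mathbb R^4)$, and $\omega$ satisfies (2). Problem (HVI) is therefore solvable for every $a$ satisfying (C1) and (C2).

## References

[1] A. Azevedo, L. Santos: *Convergence of convex sets with gradient constraint*, J. Convex Anal. 11 (2004) 285–301.

[2] S. M. Bates: *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc. 117 (1993) 279–283.

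[3] A. S. Besicovitch, I. J. Schoenberg: *On Jordan arcs and Lipschitz classes of functions defined on them*, Acta Math. 106 (1961) 113–136.

[4] J. Bourgain, M. V. Korobkov, J. Kristensen: *On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$*, J. Reine Angew. Math. 700 (2015) 93–112.

[5] F. H. Clarke: *Optimization and Nonsmooth Analysis*, John Wiley, New York (1983).

[6] L. van den Dries: *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge (1998).

[7] K. Fan: *A generalization of Tychonoff's fixed point theorem*, Math. Ann. 142 (1961) 305–310.

[8] A. Fathi, A. Figalli, L. Rifford: *On the Hausdorff dimension of the Mather quotient*, Comm. Pure Appl. Math. 62 (2009) 445–500.

[9] G. Glaeser: *Étude de quelques algèbres tayloriennes*, J. Analyse Math. 6 (1958) 1–124.

[10] D. Inoan, J. Kolumbán: *On quasi-equilibrium problems with trifunctions*, Minimax Theory Appl. 3 (2018).

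[11] C. Kanzow, D. Steck: *Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods*, arXiv:1810.00406.

[12] M. Kunze, J. F. Rodrigues: *An elliptic quasi-variational inequality with gradient constraints and some of its applications*, Math. Methods Appl. Sci. 23 (2000) 897–908.

[13] J. N. Mather: *Examples of Aubry sets*, Ergodic Theory Dynam. Systems 24 (2004) 1667–1723.

[14] A. P. Morse: *The behavior of a function on its critical set*, Ann. of Math. 40 (1939) 62–70.

[15] A. Norton: *The Zygmund Morse–Sard theorem*, J. Geom. Anal. 4 (1994) 403–424.

[16] L. Prigozhin: *On the Bean critical-state model in superconductivity*, European J. Appl. Math. 7 (1996) 237–247.

[17] J. F. Rodrigues, L. Santos: *Variational and quasi-variational inequalities with gradient type constraints*, arXiv:1809.02059.

[18] A. Sorrentino: *On the total disconnectedness of the quotient Aubry set*, Ergodic Theory Dynam. Systems 28 (2008) 267–290.

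[19] E. M. Stein: *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton (1970).

[20] H. Whitney: *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935) 514–517.

[21] Y. Yomdin: *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264 (1983) 495–515.
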